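\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\oN}{\overline{N}}
\newcommand{\me}{\mathrm{e}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Solvability Threshold for Real Symmetric Inverse Eigenvalue Problems with Gaussian Basis Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
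\maketitle

\begin{abstract}
We study the real symmetric inverse eigenvalue problem with $n$ parameters and $n$ distinct prescribed eigenvalues, when the constant term is zero, one basis matrix is the identity, and the others are independent GOE matrices. To every prescribed spectrum we attach a deterministic number $\sigma$. If $\sigma$ is below an absolute constant, a real solution exists with probability tending to one as $n\to\infty$, and the number of real solutions is asymptotic to its explicitly computed mean. If $\sigma$ is above another absolute constant, a real solution exists only with exponentially small probability. For the spectrum of an independent GOE matrix there are $\me^{O(n)}\sqrt{n!}$ real solutions with high probability. Some other spectra have a mean of the same order and yet, with high probability, no solution.
\end{abstract}

\section{Introduction}

Let $A_0,A_1,\ldots,A_n$ be real symmetric $n\times n$ matrices, put
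\begin{equation}\label{eq:family}
A(\vc)=A_0+\sum_{i=1}^n c_iA_i,\qquad \vc\in\R^n,
\end{equation}
and write $\spec X\in\R^n$ for the increasingly ordered vector of eigenvalues of a symmetric matrix $X$. For a vector $\vl^*$ with $\lambda_1^*<\cdots<\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a real solution of
\begin{equation}\label{eq:IEP}
\spec A(\vc)=\vl^*.
\end{equation}
Its applications are surveyed in \cite{ChuGolub}.

The Newton-type methods of Friedland, Nocedal and Overton \cite{FNO} converge near a solution with invertible Jacobian matrix. Ling and Xu \cite{LingXu} globalized the Cayley transform method by backtracking. Their convergence theorem assumes that the iterates accumulate at a point with invertible Jacobian matrix, so it does not tell whether there is a solution to be found. In their experiments, which have $A_0=0$, different starting points lead to different solutions. Two questions thus precede any global method. For which $\vl^*$ does a typical family have a real solution, and how many does it have?

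Over $\mathbb{C}$, a generic problem has $n!$ solutions; see \cite{Friedland,HRW} for the complex theory. Much less is known over $\R$. There are sufficient conditions of perturbative type \cite{ChuGolub,Zhang}, and convex relaxations can certify that particular instances are unsolvable \cite{CSC}. With multiple prescribed eigenvalues, almost every problem is unsolvable \cite{SunYe}. On the other hand, Landau \cite{Landau} proved that the Toeplitz family attains every real spectrum. Breiding, Kozhasov and Lerario \cite{BKL} computed the mean number of matrices with a repeated eigenvalue in a random two-dimensional family. For Kostlan polynomial systems, the mean number of real zeros is the square root of the B\'ezout number \cite{ShubSmale}, and concentration was proved by Wschebor \cite{Wschebor} and Subag \cite{Subag}. The equations of such a system are independent and Gaussian, while those of (\ref{eq:IEP}) are neither. We know of no earlier result showing that a random square IEP is solvable over $\R$ with high probability.

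The aim of this paper is to answer both questions for the following model:
\begin{equation}\label{eq:model}
A_0=0,\qquad A_n=I,\qquad A_1,\ldots,A_{n-1}\ \text{independent GOE matrices}.
\end{equation}
In other words, the family is a uniformly distributed $n$-dimensional space of symmetric matrices containing $I$. Let $N$ be the number of real solutions of (\ref{eq:IEP}). In (\ref{eq:sigma}) we define a number $\sigma$, depending only on $\vl^*$, which measures on all scales at once how rarely a GOE spectrum comes close to the normalized target. We prove that there are absolute constants $\sigma_0,C>0$ and a sequence $\varepsilon_n\to0$ such that, for all large $n$ and every $\vl^*$ with distinct entries,
\begin{align}
\E\,(N/\E N-1)^2&\le\varepsilon_n\qquad\text{if }\sigma\le\sigma_0,\label{eq:main1}\\
\Prob(N>0)&\le (C/\sigma)^{n-1}+\me^{-n^2/C}.\label{eq:main2}
\end{align}
Thus the problem passes from solvable to unsolvable when $\sigma$ is of order one. The mean $\E N$ has a closed form, but it does not decide solvability: it can be as large as $\me^{O(n)}\sqrt{n!}$ while $\Prob(N>0)$ is exponentially small. We do not determine the transition between the two constants, and we do not give an algorithm for finding the solutions.

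The formula for $\E N$ is a direct application of integral geometry \cite{Howard}, and the use of a two-point Kac--Rice formula follows \cite{Wschebor,Subag}. The main work is to reduce the second moment to the Ornstein--Uhlenbeck kernel on spectra and to estimate that kernel at an individual spectrum. For this we borrow Wang's Harnack inequality \cite{Wang} and the Bakry--\'Emery criterion for weakly tilted Haar measures, used in \cite{GuionnetNovak}. The proof of (\ref{eq:main2}) borrows from heat kernel theory the idea of bounding a return probability by volume doubling \cite{CoulhonGrigoryan}.

Section 2 defines $\sigma$ and computes $\E N$. Sections 3 and 4 prove (\ref{eq:main1}) and (\ref{eq:main2}), respectively. Section 5 applies the results to five kinds of spectra.

\section{A Solvability Index}

Throughout, $n$ is sufficiently large and $C$ denotes positive absolute constants which may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A GOE matrix is a standard Gaussian vector in the space of symmetric matrices with this norm. Set
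$$
d=n-1,\qquad \ell=n(n-1)/2,\qquad M=\ell+d.
$$
Let $\cS$ be the $M$-dimensional space of symmetric matrices of trace zero, and let $G$ be a standard Gaussian vector in $\cS$.

In the model (\ref{eq:model}), the trace determines $c_n$, and $N$ does not change if $\vl^*$ is shifted or multiplied by a positive number. We therefore replace $A_1,\ldots,A_d$ by their traceless parts, and normalize $\vl^*$ to the vector $\vl$ with
$$
\textstyle\sum_i\lambda_i=0,\qquad \|\vl\|^2=M.
$$
From now on $A:\R^d\to\cS$ is a linear map with independent standard Gaussian entries, and $N$ counts the $\vc\in\R^d$ for which $A(\vc)$ lies in the $\ell$-dimensional orbit
$$
\cO=\{Q\diag(\vl)Q^\top:Q\in SO(n)\}.
$$
The normal space of $\cO$ at $X$ is the $d$-dimensional space $\cD_X$ of matrices in $\cS$ commuting with $X$. If $P_X$ is the orthogonal projection onto $\cD_X$, the Jacobian matrix of the IEP at a solution with $A(\vc)=X$ is $P_XA$. By the Hoffman--Wielandt inequality,
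$$
\varrho(X):=\|\spec X-\vl\|
$$
is the distance from $X$ to $\cO$. Define
\begin{equation}\label{eq:sigma}
Z(u)=\E\,\me^{-u\varrho(G)^2},\qquad D=\E\,\varrho(G)^2,\qquad
\sigma^2=\sup_{u>0}\frac{Z(u)^{-2/d}-1}{2u}.
\end{equation}
Thus $\sigma$ is the least nonnegative number such that
\begin{equation}\label{eq:Zlower}
Z(u)\ge(1+2\sigma^2u)^{-d/2}\qquad\text{for all }u>0.
\end{equation}
The right side is what $Z(u)$ would be if $\spec G-\vl$ had $d$ independent centered Gaussian coordinates of variance $\sigma^2$.

We use the following standard facts \cite{AGZ}. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and exceeds its mean by $t$ with probability at most $\me^{-t^2/(2L^2)}$. The operator norm of $G$ has mean at most $C\sqrt n$. The law $\mu$ of $\spec G$ lives on the cone $W=\{x:\sum_ix_i=0,\ x_1\le\cdots\le x_n\}$, where it has the log-concave density
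\begin{equation}\label{eq:density}
p(x)=\frac{\pi^{n/2}\,\Delta(x)\,\me^{-\|x\|^2/2}}{(2\pi)^{d/2}\prod_{j=1}^n\Gamma(j/2)},\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
\end{equation}
Moreover $p(\vl)=\vol(\cO)(2\pi \me)^{-M/2}$. A $k\times k$ matrix $B_k$ with independent standard Gaussian entries satisfies $\E(\det B_k)^2=k!$ and
\begin{equation}\label{eq:ek}
m_k:=\E|\det B_k|=\frac{2^{k/2}}{\sqrt\pi}\,\Gamma\Big(\frac{k+1}2\Big),\qquad
\frac{k!}{m_k^2}=\sqrt{\frac{\pi k}2}\,\big(1+O(1/k)\big).
\end{equation}

If $\vc^1,\ldots,\vc^k$ are linearly independent, the map $A\mapsto(A(\vc^i))_{i\le k}$ is onto $\cS^k$. Let $\varphi$ be the density of this Gaussian vector. Sard's theorem shows that almost surely the Jacobian matrix is invertible at every solution. The coarea formula gives the Kac--Rice formula (see \cite{Stecconi}): for measurable $w=w(A,\vc^1,\ldots,\vc^k)\ge0$,
\begin{equation}\label{eq:KR}
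\E\sum w=\int_{(\R^d)^k}\int_{\cO^k}\varphi(X_1,\ldots,X_k)\,
\E\Big[w\prod_{i=1}^k|\det P_{X_i}A|\ \Big|\ A(\vc^i)=X_i,\ i\le k\Big],
\end{equation}
where the sum is over linearly independent $k$-tuples of solutions.

\begin{lemma}\label{lem:mean}
The mean $\oN=\E N$ is given by
\begin{equation}\label{eq:mean}
\oN=\frac{m_\ell\vol(\cO)}{(2\pi M)^{\ell/2}}
=\frac{2^{\ell/2}\pi^{d/2}\,\Gamma(\frac{\ell+1}2)}{\prod_{j=1}^n\Gamma(j/2)}\cdot\frac{\Delta(\vl)}{\|\vl\|^\ell},
\end{equation}
and $(2\pi)^{-d/2}\oN\asymp p(\vl)\asymp\max_{t>0}p(t\vl)$. The largest value of $\oN$ is attained at the zeros of the $n$th Hermite polynomial, and equals $n^{O(1)}(\me/2)^{n/2}\sqrt{n!}$.
\end{lemma}

\begin{proof}
Given $A(\vc)=X$, the restriction of $A$ to $\vc^\perp$ is still standard Gaussian, and $P_XA(\vc)=X$. Hence $|\det P_XA|$ has the law of $\sqrt M\|\vc\|^{-1}|\det B_{d-1}|$. By (\ref{eq:KR}) in polar coordinates,
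$$
\oN=\vol(\cO)\sqrt M\,m_{d-1}\vol(S^{d-1})(2\pi)^{-M/2}\int_0^\infty s^{-\ell-2}\me^{-M/(2s^2)}\,ds.
$$
Here $m_{d-1}\vol(S^{d-1})=2(2\pi)^{(d-1)/2}$, and the integral is $M^{-(\ell+1)/2}m_\ell\sqrt{\pi/2}$. With (\ref{eq:density}) this gives (\ref{eq:mean}). The two comparisons follow from $m_\ell\asymp(\ell/\me)^{\ell/2}$ and
$$
\max_tp(t\vl)/p(\vl)=(\ell/M)^{\ell/2}\me^{d/2}\asymp1.
$$

By a theorem of Stieltjes, $\Delta$ is largest on a sphere at the scaled Hermite zeros. The zeros of the monic Hermite polynomial $\mathrm{He}_n$ satisfy $\|x\|^2=2\ell$ and $\Delta(x)^2=\prod_{j\le n}j^j$ \cite[Sections 6.7 and 6.71]{Szego}. Inserting these values and $\Gamma(j/2)=\sqrt{4\pi/j}\,(j/2\me)^{j/2}\me^{O(1/j)}$ in (\ref{eq:mean}) gives the last assertion.
\end{proof}

The next lemma is the practical way to estimate $\sigma$.

\begin{lemma}\label{lem:sigma}
We have $\sigma^2\ge D/d$ and
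$$
\oN^{-2/d}/C\le\sigma^2\le C(1+D)\,\oN^{-2/d}.
$$
\end{lemma}

\begin{proof}
The lower bounds follow by letting $u\to0$ and $u\to\infty$ in (\ref{eq:sigma}), since $(u/\pi)^{d/2}Z(u)\to p(\vl)$.

The polynomial $\Delta$ is harmonic, is nonnegative on $W$ and vanishes on its boundary. Stopping a Brownian motion at that boundary gives
$$
\int_W\me^{-\|y-x\|^2/(2t)}\Delta(y)\,dy\ge(2\pi t)^{d/2}\Delta(x),\qquad x\in W.
$$
With $s=2u/(2u+1)$ we have $u\|y-\vl\|^2+\|y\|^2/2=(u+\frac12)\|y-s\vl\|^2+sM/2$. Therefore
$$
Z(u)\ge p(\vl)\,s^\ell\Big(\frac{2\pi}{2u+1}\Big)^{d/2}.
$$
If $u\ge n$, then $s^\ell\ge\me^{-d/4}$. As $Z$ is decreasing, $Z(u)^{-2/d}\le C\max\{u,n\}\oN^{-2/d}$ for all $u$. This bounds the quotient in (\ref{eq:sigma}) as required when $u\ge d/(1+D)$. For smaller $u$, Jensen's inequality gives $Z(u)\ge\me^{-uD}$, so the quotient is at most $CD/n$. Finally, $1/n\le C\oN^{-2/d}$ by Lemma \ref{lem:mean}.
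\end{proof}

\section{Solvability Analysis}

In this section we prove (\ref{eq:main1}). Let $X=\diag(\vl)$ and $X'=QXQ^\top$, and let $\E_0$ denote the mean over a Haar distributed $Q\in SO(n)$. Put
$$
q=\langle X,X'\rangle/M,\qquad a=\|P_XX'-qX\|,\qquad a'=\|P_{X'}X-qX'\|.
$$
Suppose that $aa'\ne0$. Let $\cD\subset\cD_X$ and $\cD'\subset\cD_{X'}$ be the subspaces orthogonal to both $X$ and $X'$; they have dimension $d-2$. Project the same $d-2$ independent copies of $G$ onto $\cD$ and onto $\cD'$. In orthonormal bases this gives two square matrices $B$ and $B'$, and we set
$$
\kappa=\E|\det B\det B'|/m_{d-2}^2.
$$
If $aa'=0$ we set $\kappa=1$. Let $N_2$ be the number of ordered pairs of linearly independent solutions. Two proportional solutions are equal or opposite, so
\begin{equation}\label{eq:N2}
N^2\le N_2+2N.
\end{equation}

\begin{lemma}\label{lem:pairs}
We have
\begin{equation}\label{eq:pairs}
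\frac{\E N_2}{\oN^2}=\frac{1+O(1/n)}{\sqrt{Md}}\ \E_0\big[(1-q^2)^{-\ell/2-1}aa'\kappa\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ and $T$ be the Gram matrices of $(\vc,\vc')$ and $(X,X')$. In (\ref{eq:KR}),
$$
\varphi=(2\pi)^{-M}(\det\Sigma)^{-M/2}\me^{-\tr(\Sigma^{-1}T)/2}.
$$
The map $P_XA$ sends $\vc,\vc'$ to $X,P_XX'$, which span a parallelogram of area $\sqrt M\,a$. On $\{\vc,\vc'\}^\perp$ the map $A$ is unaffected by the conditioning. The conditional mean in (\ref{eq:KR}) is therefore $Maa'm_{d-2}^2\kappa/\det\Sigma$.

Write $\Gamma_2(k/2)=\pi2^{2-k}(k-2)!$. The image of $d\vc\,d\vc'$ on the positive definite $2\times2$ matrices is $\pi^d\Gamma_2(d/2)^{-1}(\det\Sigma)^{(d-3)/2}d\Sigma$. Substitute $S=\Sigma^{-1}$, with $d\Sigma=(\det S)^{-3}dS$, and use the Wishart integral
$$
\int(\det S)^{(k-3)/2}\me^{-\tr(ST)/2}\,dS=2^k\Gamma_2(k/2)(\det T)^{-k/2}
$$
with $k=\ell+2$. We obtain
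$$
\iint(\det\Sigma)^{-M/2-1}\me^{-\tr(\Sigma^{-1}T)/2}\,d\vc\,d\vc'=\frac{(2\pi)^d\,\ell!}{(d-2)!}(\det T)^{-\ell/2-1}.
$$
Since $\det T=M^2(1-q^2)$, division by the square of (\ref{eq:mean}) gives (\ref{eq:pairs}) with the prefactor $\ell!\,m_{d-2}^2/(M\,m_\ell^2\,(d-2)!)$. Now apply (\ref{eq:ek}).
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa\le1+Cn^{-1/2}\sum_{i,j}Q_{ij}^4\le C\sqrt n$.
\end{lemma}

\begin{proof}
Let $k=d-2$, and let $s_1,\ldots,s_k$ be the cosines of the principal angles between $\cD$ and $\cD'$. These spaces lie in the spans of the eigenprojections of $X$ and of $X'$, whose mutual inner products are $Q_{ij}^2$. Hence $\sum s_i^2\le\sum Q_{ij}^4\le n$. In principal bases, the pairs formed by the $i$th rows of $B$ and $B'$ are independent, and the $i$th pair has correlation $s_i$.

Expand $f=|\det|$ in Hermite polynomials, and let $f_S$ collect the terms that involve exactly the rows in $S$. Since $f$ is even in each row, these terms have degree at least two in each such row. Thus
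$$
\E f(B)f(B')\le\sum_S\|f_S\|_2^2\prod_{i\in S}s_i^2.
$$
By symmetry $\|f_S\|_2$ depends only on $|S|$. For $S\neq\emptyset$ the product is at most $|S|^{-1}\sum_{i\in S}s_i^2$, whose average over the sets of a given size is $k^{-1}\sum_is_i^2$. Hence $\E f(B)f(B')\le m_k^2+k!\,k^{-1}\sum_is_i^2$, and (\ref{eq:ek}) finishes the proof.
\end{proof}

For $|r|<1$, the density of $rU+\sqrt{1-r^2}\,G$ with respect to the law of $G$ is the Mehler kernel
$$
K_r(U,V)=(1-r^2)^{-M/2}\exp\frac{2r\langle U,V\rangle-r^2\|U\|^2-r^2\|V\|^2}{2(1-r^2)}.
$$
For $x,y\in W$ put
$$
k_r(x,y)=\E_0K_r\big(\diag(x),Q\diag(y)Q^\top\big),\qquad k_r=k_r(\vl,\vl).
$$
If $G,G'$ are standard Gaussian with correlation $r$, then $(\spec G,\spec G')$ has density $k_r(x,y)$ with respect to $\mu\otimes\mu$. Averaging Mehler's expansion over $Q$ gives
\begin{equation}\label{eq:mehler}
k_r(x,y)=\sum_{j\ge0}r^j\sum_{\phi\in\mathcal H_j}\phi(x)\phi(y),\qquad k_r=\sum_{j\ge0}\alpha_jr^j,
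\end{equation}
where $\mathcal H_j$ is an orthonormal basis of the conjugation-invariant polynomials in the $j$th Hermite space of $\cS$. In particular $\alpha_0=1$ and $\alpha_j\ge0$.

\begin{lemma}\label{lem:harnack}
For $|r|<1$ we have $(1-r^2)^{d/2}k_r\le(1-r^2+4\sigma^2)^{d/2}$.
\end{lemma}

\begin{proof}
Since $k_r\le k_{|r|}$, we may take $r>0$. Let $\mathcal Pf(U)=\E f(\sqrt r\,U+\sqrt{1-r}\,G)$. A shift of the Gaussian variable and the Cauchy--Schwarz inequality give Wang's inequality
$$
(\mathcal Pf(U))^2\,\me^{-r\|U-V\|^2/(1-r)}\le \mathcal P(f^2)(V).
$$
Take $f=k_{\sqrt r}(\vl,\spec(\cdot))$, $U=\diag(\vl)$ and $V=\diag(y)$. Then $\mathcal Pf(U)=\E f(G)^2=k_r$ by (\ref{eq:mehler}). Integration in $y$ against $\mu$ gives $k_r^2\,Z(r/(1-r))\le k_r$. The lemma follows from (\ref{eq:Zlower}).
\end{proof}

This bound is too weak near $r=0$, where we need the absence of a trace. Assume that $D\le d$. Since $\|\vl\|_\infty\le\E\|\spec G\|_\infty+\sqrt D$, there is an absolute constant $L$ such that the convex set
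$$
W_0=\{x\in W:\|x\|_\infty\le L\sqrt n\}
$$
contains $\vl$ and satisfies $\mu(W_0)\ge1-\me^{-n}$. Put $\Phi(u,v)=\sum_{i,j}u_iv_jQ_{ij}^2$ for $u,v\in\R^n$. Let $\nu_{\tau,x,y}$ be the probability measure on $SO(n)$ proportional to $\me^{\tau\Phi(x,y)}dQ$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $\tau_0>0$ such that the following hold under $\nu_{\tau,x,y}$ whenever $|\tau|\le\tau_0$ and $x,y\in W_0$.
\begin{enumerate}
\item[(a)] A $1$-Lipschitz function $f$ satisfies $\|f-\E f\|_{L^8}\le C/\sqrt n$. Also $\|Q_{ij}\|_{L^8}\le C/\sqrt n$.
\item[(b)] $\Var\Phi(u,v)\le C\|u\|^2\|v\|^2/n^2$.
\item[(c)] If $\sum_jv_j=0$, then $|\E\Phi(u,v)|\le C|\tau|\|u\|\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the Frobenius metric $SO(n)$ has Ricci curvature $(n-2)/4$. The Hessian of $\tau\Phi(x,y)$ has norm at most $4|\tau|\|x\|_\infty\|y\|_\infty$, which is at most $n/8$ for small $\tau_0$. The Bakry--\'Emery criterion \cite[Section 4.4]{AGZ} gives a logarithmic Sobolev inequality with constant $C/n$. It implies the first part of (a), and also $\Var f\le(C/n)\E\|\nabla f\|^2$. Changing the signs of two columns preserves the measure, so $\E Q_{ij}=0$. This proves (a).

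Next, $\|\nabla\Phi(u,v)\|^2\le4\sum u_i^2v_j^2Q_{ij}^2$, and (b) follows from (a). The mean in (c) vanishes at $\tau=0$. Its derivative in $\tau$ is $\Cov(\Phi(u,v),\Phi(x,y))$, whose modulus is at most $C\|u\|\|v\|$ by (b), since $\|x\|,\|y\|\le Ln$.
\end{proof}

Fix $r_0\in(0,1/2]$ with $r_0/(1-r_0^2)\le\tau_0$. For $|r|\le r_0$ let $\tau=r/(1-r^2)$, and write $\E_r$ for the mean under $\nu_{\tau,\vl,\vl}$. Then $\E_0[K_r(X,X')f]=k_r\E_rf$.

\begin{lemma}\label{lem:small}
If $D\le d$ and $|r|\le r_0$, then
\begin{equation}\label{eq:small}
k_r\le\me^{CDr^2+1},\qquad \E_r[aa'\kappa]\le d\,(1+C|r|+Cn^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The function $F(x,y)=\log k_r(x,y)$ differs from $H(x,y)=\log\E_0\me^{\tau\Phi(x,y)}$ by a function of $x$ plus a function of $y$. On $W_0\times W_0$, its mixed derivative in directions $u,v$ of sum zero is
$$
\tau\E\Phi(u,v)+\tau^2\Cov(\Phi(u,y),\Phi(x,v)),
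$$
with moments taken under $\nu_{\tau,x,y}$. By Lemma \ref{lem:tilt} this has modulus at most $Cr^2\|u\|\|v\|$. Hence
$$
R:=F(\vl,\vl)-F(\vl,y)-F(x,\vl)+F(x,y)\le Cr^2\|x-\vl\|\|y-\vl\|
$$
on $W_0\times W_0$. Everywhere we have $|H(x,y)|\le|\tau|\|x\|\|y\|$, and so $|R|\le(\|x\|+\sqrt M)(\|y\|+\sqrt M)$.

Now let $(x,y)=(\spec G,\spec G')$, where $G,G'$ have correlation $r$. Then $\E R\le CDr^2+Cn^2\me^{-n/2}$. Jensen's inequality gives $\E F(\vl,y)\le\log\E k_r(\vl,y)=0$, and likewise $\E F(x,\vl)\le0$. The mean $\E F(x,y)$ is a relative entropy, hence nonnegative. Thus $F(\vl,\vl)\le\E R$, which proves the first bound.

For the second, let $\ve_i$ be the coordinate vectors and put
$$
b=\big\|(\Phi(\ve_i,y))_{i\le n}-rx\big\|,\qquad \beta(x,y)=\int b\,d\nu_{\tau,x,y}.
$$
Given their spectra, the relative rotation of $G$ and $G'$ has law $\nu_{\tau,x,y}$. In this realization $b$ is the norm of the diagonal of $G'-rG$ in an eigenbasis of $G$. As $G'-rG$ is independent of $G$, we get $\E\beta(\spec G,\spec G')\le\sqrt d$.

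Let $x,y\in W_0$. Then $b$ is $2L\sqrt n$-Lipschitz in $Q$, so $\|b-\beta\|_{L^8}\le C$. Parts (b) and (c) of Lemma \ref{lem:tilt} bound the variances and the mean of the vector $(\Phi(\ve_i,v))_i$. For $v$ of sum zero they give
$$
\E\|(\Phi(\ve_i,v))_i\|\le C(|r|+n^{-1/2})\|v\|.
$$
The derivative of $\beta$ in the direction $(u,v)$ is the mean of the derivative of $b$ plus $\tau\Cov(b,\Phi(u,y)+\Phi(x,v))$. Hence $\beta$ is $C(|r|+n^{-1/2})$-Lipschitz on $W_0\times W_0$. Comparing $(\vl,\vl)$ with $(\spec G,\spec G')$ on this set, we find
$$
(1-2\me^{-n})\beta(\vl,\vl)\le\sqrt d+C(|r|+n^{-1/2})\sqrt D.
$$
For $x=y=\vl$ we have $a\le b$, because $a$ is the distance from $P_XX'$ to the line $\R X$. Also $a$ and $a'$ have the same law. Lemma \ref{lem:kappa} and H\"older's inequality now give
$$
\E_r[aa'\kappa]\le\E_rb^2+Cn^{-1/2}\|b\|_{L^4}^2\Big\|\sum Q_{ij}^4\Big\|_{L^2}.
$$
The last norm is bounded by Lemma \ref{lem:tilt}(a), and the second bound follows.
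\end{proof}

\begin{lemma}\label{lem:limit}
Along any sequence of targets with $D\le d$, we have $k_{z/\sqrt d}\to1$ as $n\to\infty$ for every fixed $z\in\R$.
\end{lemma}

\begin{proof}
Let $t_i(x)$ be $n^{-i/2}\sum_sx_s^i$ minus its mean under $\mu$, and fix $j\ge1$. For the GOE, the correspondingly centered and scaled traces of the powers $1,\ldots,j$ converge in law to a nondegenerate Gaussian vector \cite{Johansson}. Passing to the traceless part subtracts, in the limit, a multiple of the first coordinate from each of the others. So $(t_2,\ldots,t_j)$ has a nondegenerate Gaussian limit under $\mu$.

Each $\phi\in\mathcal H_j$ is a polynomial in $t_2,\ldots,t_j$ of weighted degree at most $j$, where $t_i$ has weight $i$. In particular $|\mathcal H_j|$ is bounded independently of $n$. The coefficients of $\phi$ are bounded too. Otherwise, dividing by the largest one and passing to a subsequence, we would get a nonzero polynomial vanishing almost surely at the Gaussian limit.

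Our normalization gives $t_2(\vl)=0$. Since $\vl\in W_0$, the mean value theorem and the Cauchy--Schwarz inequality give $t_i(\vl)=O_i(\sqrt D)=O_i(\sqrt n)$. A monomial which is nonzero at $\vl$ has at most $j/3$ factors. Hence $\alpha_j=O_j(n^{j/3})$, and $\alpha_jd^{-j/2}\to0$.

Finally, fix $s>|z|$. By (\ref{eq:small}) at $r=s/\sqrt d$, we have $\alpha_jd^{-j/2}\le\me^{Cs^2+1}s^{-j}$ for all $j$ once $n$ is large. Dominated convergence in (\ref{eq:mehler}) proves the lemma.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:solvable}
There are an absolute constant $\sigma_0>0$ and a sequence $\varepsilon_n\to0$ with the following property. In the model $(\ref{eq:model})$, let the prescribed eigenvalues be distinct and satisfy $\sigma\le\sigma_0$. Then
$$
\E\,(N/\oN-1)^2\le\varepsilon_n,
$$
where $\oN$ is given by $(\ref{eq:mean})$. In particular, the IEP has a real solution with probability at least $1-\varepsilon_n$. Almost surely the Jacobian matrix is invertible at every solution.
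\end{theorem}

\begin{proof}
For small $\sigma_0$, Lemma \ref{lem:sigma} gives $D\le\sigma_0^2d\le d$ and $\oN\ge2^d$. By (\ref{eq:N2}) it suffices to show that (\ref{eq:pairs}) is at most $1+o(1)$ along every sequence of such targets. We split the mean in (\ref{eq:pairs}) according to the size of $q$. Direct computation gives
\begin{equation}\label{eq:Kderiv}
K_q(X,X')=(1-q^2)^{-M/2},\qquad
\frac{\partial}{\partial r}\log K_r(X,X')=M\frac{(q-r)(1+r^2)}{(1-r^2)^2}.
\end{equation}

\emph{The range $|q|<r_0/2$.} Let $r=q+h$ with $|h|\le n^{-1/2}$. By (\ref{eq:Kderiv}) and Taylor's formula,
$$
(1-r^2)^{d/2}K_r(X,X')\ge(1-q^2)^{-\ell/2}\exp\Big(-\frac{d\,qh}{1-q^2}-\frac{Mh^2}2\Big(1+Cq^2+\frac Cn\Big)\Big).
$$
Integrate over $h$. The interval is symmetric, so dropping the linear term only decreases the integral on the right. Using $q^2\le2r^2+2/n$, we obtain
$$
(1-q^2)^{-\ell/2-1}\le\me^{C/n}\sqrt{\frac M{2\pi}}\int_{-r_0}^{r_0}\me^{Cr^2}(1-r^2)^{d/2}K_r(X,X')\,dr.
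$$
Multiply by $aa'\kappa$ and apply $\E_0$. By Lemma \ref{lem:small} and the substitution $r=z/\sqrt d$, this range contributes to (\ref{eq:pairs}) at most
$$
\frac{1+Cn^{-1/2}}{\sqrt{2\pi}}\int_{|z|\le r_0\sqrt d}\me^{C|z|/\sqrt d-z^2/2}\,k_{z/\sqrt d}\,dz.
$$
If $\sigma_0$ is small, (\ref{eq:small}) gives $k_{z/\sqrt d}\le\me^{z^2/4+1}$. By Lemma \ref{lem:limit} and dominated convergence, the last display tends to $1$.

\emph{The range $r_0/2\le|q|<1$.} We treat each sign $s=\pm1$ of $q$ separately. Let $g$ be the smallest gap of $\vl$, and put
$$
Y=sX'-X,\qquad\delta=\|Y\|=\sqrt{2M(1-|q|)},\qquad\eta=\|\spec(sX')-\vl\|\le\delta.
$$
The number $\eta$ does not depend on $Q$. We claim that
\begin{equation}\label{eq:chi}
a,a'\le\delta\chi(\delta),\qquad \chi(\delta)=\min\{1,\ \eta/\delta+4\delta/g\}.
\end{equation}
Indeed $a\le\|P_XY\|\le\delta$, which settles the case $\delta\ge g/4$. If $\delta<g/4$, the $i$th eigenvalue of $X+Y$ is at distance at least $g/2$ from the spectrum of the submatrix obtained by deleting row and column $i$. By the Schur complement formula, it differs from $\lambda_i+Y_{ii}$ by at most $(2/g)\sum_jY_{ij}^2$. Hence $\|P_XY\|\le\eta+2\delta^2/g$. The argument for $a'$ is symmetric. From (\ref{eq:chi}) and Lemma \ref{lem:kappa},
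$$
aa'\kappa/(1-q^2)\le Cn^3\chi(\delta)^2.
$$

Divide the range into the intervals $r_j'\le|q|<r_{j+1}'$, where $1-r_j'=(1-r_0/2)(1-1/n)^j$ and $j\ge0$. On the $j$th interval, (\ref{eq:Kderiv}) gives $(1-q^2)^{-M/2}\le CK_{sr_j'}(X,X')$. By Lemma \ref{lem:harnack}, the integral of $(1-q^2)^{-\ell/2}$ over the corresponding set of $Q$ is at most
$$
C(1-r_j'^2)^{d/2}k_{sr_j'}\le C(1-r_0^2/4+4\sigma_0^2)^{d/2}\le C\me^{-n/C},
$$
provided that $32\sigma_0^2\le r_0^2$. The endpoint values of $\delta^2$ form a geometric sequence of ratio $1-1/n$, and only intervals meeting $\{\delta\ge\eta\}$ occur. The sum over these intervals of $\sup\chi^2$ is therefore at most $Cn\log(Cn/g)$. Finally, $\oN\ge1$, (\ref{eq:mean}) and $\Delta(\vl)\le g(2\sqrt M)^{\ell-1}$ give $\log(1/g)\le Cn^3$. So this range contributes at most $n^C\me^{-n/C}$, and the theorem follows.
\end{proof}

\section{Unsolvability Analysis}

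We now prove (\ref{eq:main2}). We choose a scale on which approximate solutions are rare, and show that one exact solution would produce too many of them. Put
$$
S=\inf_{u\ge1}u^{d/2}Z(u).
$$
This number is positive, since $u^{d/2}Z(u)\to\pi^{d/2}p(\vl)$.

\begin{lemma}\label{lem:S}
Either $\sigma\le C$ or $S\le(C/\sigma)^d$.
\end{lemma}

\begin{proof}
Let $t=\max\{1,-d^{-1}\log S\}$. For $u\ge1$ the quotient in (\ref{eq:sigma}) is at most $\me^{2t}$. Gaussian concentration gives
\begin{equation}\label{eq:Z1}
Z(1)\le2\me^{-(\E\varrho(G))^2/8},\qquad D\le(\E\varrho(G))^2+1.
\end{equation}
Since $Z(1)\ge\me^{-td}$, it follows that $D\le17td$. For $1/17\le u\le1$ we use $Z(u)\ge Z(1)$, and for $u\le1/17$ we use $Z(u)\ge\me^{-uD}$. In both cases the quotient is at most $9\me^{2t}$. Hence $\sigma\le3\me^t$, which is the assertion.
\end{proof}

For the rest of the section, fix $u\ge1$ with $u^{d/2}Z(u)\le2S$. The definition of $S$ gives the doubling property
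\begin{equation}\label{eq:doubling}
Z(u)\le2^{d+1}Z(4u).
\end{equation}
Set $\theta=1/(2\sqrt u)$ and $r=\sqrt{1-\theta^2}$. The number $w=\E\varrho(rX+\theta G)$ is the same for all $X\in\cO$.

\begin{lemma}\label{lem:drift}
We have $w\le C\theta\sqrt n$.
\end{lemma}

\begin{proof}
Let $f=\me^{-2u\varrho^2}$, so that $\E f(G)^2=Z(4u)$ and $\|\nabla f\|^2\le16u^2\varrho^2f^2$. By Jensen's inequality and (\ref{eq:doubling}),
$$
\exp\Big(3u\,\frac{\E[\varrho^2f^2]}{\E f^2}\Big)\le\frac{Z(u)}{Z(4u)}\le2^{d+1}.
$$
Thus $\E\|\nabla f\|^2\le Cun\,\E f^2$. Let $f_j$ be the component of $f$ in the $j$th Hermite space, and let $G'=rG+\theta G''$ with $G''$ an independent copy of $G$. Since $\E\|\nabla f\|^2=\sum_jj\|f_j\|_2^2$, Jensen's inequality gives
\begin{equation}\label{eq:return}
\E f(G)f(G')=\sum_jr^j\|f_j\|_2^2\ge r^{Cun}Z(4u)\ge\me^{-Cn}Z(u).
\end{equation}

We bound the same mean from above. If $\varrho(G)\ge w/2$, then $f(G)\le\me^{-uw^2/4}\me^{-u\varrho(G)^2}$. If $\varrho(G)<w/2$, comparison of $G$ with a nearest point of $\cO$ shows that $\E[\varrho(G')\mid G]\ge w/2$. As $\varrho(G')$ is $\theta$-Lipschitz in $G''$, it is then below $w/4$ with conditional probability at most $\me^{-w^2/(32\theta^2)}=\me^{-uw^2/8}$. So $\E[f(G')\mid G]\le2\me^{-uw^2/8}$ in this case. Together,
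$$
\E f(G)f(G')\le2\me^{-uw^2/8}Z(u).
$$
Comparison with (\ref{eq:return}) gives $uw^2\le Cn$.
\end{proof}

For $\vc\ne0$, let $h(\vc)$ be the average of $\varrho(A(r\vc+\theta\ve))$ over $\ve$ in the unit ball of $\vc^\perp$.

\begin{lemma}\label{lem:good}
There is an absolute constant $C_1$ such that, with probability at least $1-\me^{-n^2/C}$, every solution $\vc$ satisfies $1/2\le\|\vc\|\le2$ and $h(\vc)\le C_1\theta\sqrt n$.
\end{lemma}

\begin{proof}
The singular values of the $M\times d$ Gaussian matrix $A$ lie in $[\sqrt M/2,2\sqrt M]$ except with probability $\me^{-n^2/C}$. This gives the bound on $\|\vc\|$.

Condition on $A(\vc)=X\in\cO$. For $\ve\perp\vc$, the matrix $A(\ve)$ has the law of $\|\ve\|G$. The average of $1-\|\ve\|$ over the ball is $1/d$. By Lemma \ref{lem:drift}, the conditional mean of $h(\vc)$ is at most $w+\theta\sqrt M/d\le C\theta\sqrt n$.

For any linear map $T$ on $\vc^\perp$, the average of $\|T\ve\|$ over the ball is at most $\|T\|/\sqrt{d-1}$. So $h(\vc)$ is a $\theta/\sqrt{d-1}$-Lipschitz function of the restriction of $A$ to $\vc^\perp$. For a suitable $C_1$, the event $h(\vc)>C_1\theta\sqrt n$ thus has conditional probability at most $\me^{-n(d-1)/2}$. By (\ref{eq:KR}) and the Cauchy--Schwarz inequality, the mean number of solutions at which it occurs is at most
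$$
\frac{\sqrt{(d-1)!}}{m_{d-1}}\,\me^{-n(d-1)/4}\,\oN.
$$
This is at most $\me^{-n^2/C}$ by (\ref{eq:ek}) and Lemma \ref{lem:mean}.
\end{proof}

\begin{theorem}\label{th:unsolvable}
There is an absolute constant $C$ such that, in the model $(\ref{eq:model})$, for all large $n$ and all distinct prescribed eigenvalues,
$$
\Prob(N>0)\le(C/\sigma)^{n-1}+\me^{-n^2/C}.
$$
\end{theorem}

\begin{proof}
For $Y\ne0$ put $\widehat Y=\sqrt M\,Y/\|Y\|$. Since $\|Y-\widehat Y\|\le\varrho(Y)$, we have $\varrho(\widehat Y)\le2\varrho(Y)$. With $d\omega$ the uniform probability measure on the sphere, let
$$
V=\int_{S^{d-1}}\exp\big(-u\varrho(\widehat{A(\omega)})^2\big)\,d\omega.
$$

Suppose that there is a solution $\vc$ with the two properties in Lemma \ref{lem:good}. By Markov's inequality, $\varrho(A(r\vc+\theta\ve))\le2C_1\theta\sqrt n$ for at least half of the unit ball of $\vc^\perp$. The points $r\vc+\theta\ve$ have norm at most $3$ and lie in a hyperplane at distance at least $1/4$ from the origin. Their radial projection onto $S^{d-1}$ therefore has Jacobian at least $C^{-n}$. The image of this half of the ball has measure at least $C^{-n}\theta^{d-1}$, and on it the integrand of $V$ is at least $\me^{-4C_1^2n}$. Hence
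\begin{equation}\label{eq:Vlarge}
V\ge C^{-n}u^{-(d-1)/2}.
\end{equation}

On the other hand, $\E V=\E\exp(-u\varrho(\widehat G)^2)$. The norm $R=\|G\|$ is independent of $\widehat G$, and
$$
\varrho(G)^2=(R-\sqrt M)^2+(R/\sqrt M)\,\varrho(\widehat G)^2.
$$
The density of $R$ is at least $1/C$ on $[\sqrt M-1,\sqrt M]$. Restricting to the event $\sqrt M-u^{-1/2}\le R\le\sqrt M$ gives $\E V\le C\sqrt u\,Z(u)$. By Markov's inequality, (\ref{eq:Vlarge}) has probability at most $C^nu^{d/2}Z(u)\le2C^nS$. Lemmas \ref{lem:S} and \ref{lem:good} complete the proof.
\end{proof}

\section{Examples}

In this section we evaluate the criterion for several targets, always in the model (\ref{eq:model}). Let $\gamma_j$ be the $j/n$ quantile of the semicircle law on $[-\sqrt{2n},\sqrt{2n}]$. By eigenvalue rigidity \cite{EYY}, outside an event of probability smaller than any power of $1/n$, the $j$th eigenvalue of a GOE matrix is within $n^{-1/6+o(1)}\min\{j,n+1-j\}^{-1/3}$ of $\gamma_j$ for every $j$. Consequently
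\begin{equation}\label{eq:rigid}
\E\|\spec G-\gamma\|^2\le n^{o(1)}.
\end{equation}

\medskip
EXAMPLE 1 (Hermite zeros). Let $\vl=\mathbf h$ be the normalized vector of zeros of $\mathrm{He}_n$. The function $\me^{-x^2/4}\mathrm{He}_n(x)$ solves $y''+k^2y=0$ with $k^2=n+\frac12-x^2/4$. Its zeros lie in $|x|\le2\sqrt{n-1}$, where $k\ge1$. The Pr\"ufer phase satisfies $\psi'=k+(k'/2k)\sin2\psi$, so the number of zeros in any subinterval is $\pi^{-1}\int k+O(\log n)$. Since $\sum_j(\gamma_{j+1}-\gamma_j)^2\le C$, we get $\|\mathbf h-\gamma\|\le C\log n$. By (\ref{eq:rigid}) and Lemmas \ref{lem:mean} and \ref{lem:sigma}, $\sigma^2=n^{-1+o(1)}$. Theorem \ref{th:solvable} shows that, with probability tending to one,
$$
N=(1+o(1))\oN=n^{O(1)}(\me/2)^{n/2}\sqrt{n!}.
$$

\medskip
EXAMPLE 2 (a random target). Let $\vl^*$ be the spectrum of a GOE matrix independent of the family, and let $y$ be its centered version, which has law $\mu$. If $p$ is largest at $y_0$, log-concavity gives $\sqrt{p(x)p(y_0)}\le p((x+y_0)/2)$. Therefore
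$$
\Prob\big(p(y)<\me^{-2d}p(y_0)\big)\le\me^{-d}\int_W\sqrt{p(x)p(y_0)}\,dx\le(2/\me)^d.
$$
Outside this event, Lemma \ref{lem:mean} gives $\oN=\me^{O(n)}\sqrt{n!}$. By (\ref{eq:rigid}), $D\le\sqrt n$ with probability tending to one, and then $\sigma^2\le Cn^{-1/2}$. So with probability tending to one there are $\me^{O(n)}\sqrt{n!}$ real solutions.

\medskip
EXAMPLE 3 (equal spacing). Let $\vl^*=(1,2,\ldots,n)^\top$. The uniform law is not the semicircle law, so $\|\vl-\gamma\|\ge n/C$. By (\ref{eq:rigid}) and (\ref{eq:Z1}), $Z(1)\le\me^{-n^2/C}$, and hence $\sigma\ge\me^{n/C}$. Theorem \ref{th:unsolvable} gives $\Prob(N>0)\le\me^{-n^2/C}$. The Toeplitz family, by contrast, attains this spectrum for every $n$ \cite{Landau}.

\medskip
EXAMPLE 4 (two outliers). Move the two extreme entries of $\mathbf h$ outward by $t\sqrt n$, where $t$ is a large constant, and normalize. Before normalization, $\Delta$ increases and the squared norm grows by $O(n)$. By (\ref{eq:mean}) we still have $\oN=\me^{O(n)}\sqrt{n!}$. However,
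$$
\sqrt D\ge\|\vl\|_\infty-\E\|\spec G\|_\infty\ge(t/2-C)\sqrt n,
$$
so $\sigma\ge t/2-C$. For a suitable fixed $t$, Theorem \ref{th:unsolvable} gives $\Prob(N>0)\le2^{-n}$.

\medskip
EXAMPLE 5 (a nearly double eigenvalue). Fix $\alpha>0$. The smallest gap $g$ of $\mathbf h$ satisfies $g\asymp n^{-1/2}$, by Sturm comparison and the pigeonhole principle. Shrink it to $n^{-\alpha n}$ by translating all entries above it, and normalize. The vector moves by $O(1)$, so $D\le n^{o(1)}$.

For each $m\ge2$, at most $m$ differences $h_{i+m}-h_i$ straddle the gap, and the translation multiplies each by a factor in $[1-1/m,1]$. The product of all these factors lies in $[4^{-n},1]$. The normalization changes $\Delta$ by a factor $\me^{O(n)}$. Hence $\oN=\me^{O(n)}n^{(1/2-\alpha)n}$, and Lemma \ref{lem:sigma} gives $\sigma^2=n^{2\alpha-1+o(1)}$. Thus $\Prob(N>0)\to1$ if $\alpha<1/2$, and $\Prob(N>0)\to0$ if $\alpha>1/2$. For these targets, the obstruction caused by a double eigenvalue sets in when the gap reaches $n^{-(1/2+o(1))n}$.

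\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BKL} P. Breiding, K. Kozhasov and A. Lerario, On the geometry of the set of symmetric matrices with repeated eigenvalues, arXiv:1807.04530.

\bibitem{CSC} U. Candogan, Y. S. Soh and V. Chandrasekaran, A note on convex relaxations for the inverse eigenvalue problem, arXiv:1911.02225.

\bibitem{ChuGolub} M. T. Chu and G. H. Golub, \emph{Inverse Eigenvalue Problems: Theory, Algorithms, and Applications}, Oxford University Press, 2005.

\bibitem{CoulhonGrigoryan} T. Coulhon and A. Grigor'yan, On-diagonal lower bounds for heat kernels and Markov chains, \emph{Duke Math. J.} 89 (1997), 133--199.

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, \emph{Adv. Math.} 229 (2012), 1435--1515.

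\bibitem{Friedland} S. Friedland, Inverse eigenvalue problems, \emph{Linear Algebra Appl.} 17 (1977), 15--51.

\bibitem{FNO} S. Friedland, J. Nocedal and M. L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, \emph{SIAM J. Numer. Anal.} 24 (1987), 634--667.

\bibitem{GuionnetNovak} A. Guionnet and J. Novak, Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion, \emph{J. Funct. Anal.} 268 (2015), 2851--2905.

\bibitem{HRW} W. Helton, J. Rosenthal and X. Wang, Matrix extensions and eigenvalue completions, the generic case, \emph{Trans. Amer. Math. Soc.} 349 (1997), 3401--3408.

\bibitem{Howard} R. Howard, The kinematic formula in Riemannian homogeneous spaces, \emph{Mem. Amer. Math. Soc.} 106 (1993), no. 509.

\bibitem{Johansson} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998), 151--204.

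\bibitem{Landau} H. J. Landau, The inverse eigenvalue problem for real symmetric Toeplitz matrices, \emph{J. Amer. Math. Soc.} 7 (1994), 749--767.

\bibitem{LingXu} Y. Ling and X. Xu, A globally convergent inexact Newton-like Cayley transform method for inverse eigenvalue problems, arXiv preprint, 2013.

\bibitem{ShubSmale} M. Shub and S. Smale, Complexity of Bezout's theorem II: volumes and probabilities, in \emph{Computational Algebraic Geometry}, Birkh\"auser, 1993, 267--285.

\bibitem{Stecconi} M. Stecconi, Kac--Rice formula for transverse intersections, \emph{Anal. Math. Phys.} 12 (2022), article 44.

\bibitem{Subag} E. Subag, Concentration for the zero set of random polynomial systems, arXiv:2303.11924.

\bibitem{SunYe} J.-G. Sun and Q. Ye, The unsolvability of inverse algebraic eigenvalue problems almost everywhere, \emph{J. Comput. Math.} 4 (1986), 212--226.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

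\bibitem{Wang} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, \emph{Probab. Theory Related Fields} 109 (1997), 417--424.

\bibitem{Wschebor} M. Wschebor, On the Kostlan--Shub--Smale model for random polynomial systems. Variance of the number of roots, \emph{J. Complexity} 21 (2005), 773--789.

\bibitem{Zhang} Y.-H. Zhang, On the general algebraic inverse eigenvalue problems, \emph{J. Comput. Math.} 22 (2004), 567--580.

\end{thebibliography}

\end{document}
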